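# A Short Proof of the Quantum Actor-Critic Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum access to an environment allows policy gradients to be estimated with a number of episodes that is linear in the inverse error. The quantum actor-critic theorem of Bossens, Bharti and Thompson bounds this number in terms of the range or the variance of the critic and of the log-policy gradient. Most of its proof lies inside a cited multivariate mean estimator. This paper proves both parts of the theorem from first principles, estimator included. The main step is a telescoping identity for a Grover iteration with a counter. It requires no truncation, quantile estimation, singular value transformation, spectral analysis or iterative refinement. The only logarithmic factor in the resulting bounds is $\log(2d/\delta)$, for $d$ parameters and failure probability $\delta$.

## 1 Introduction

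In reinforcement learning (RL), a central cost is the number of interactions with the environment. When episodes can be run in superposition, a policy gradient can be estimated to error $\epsilon$ at a cost that scales as $1/\epsilon$, against $1/\epsilon^2$ for classical sampling (Jerbi et al., 2023). Bossens et al. (2024) extend this approach to kernel policies and actor-critic algorithms. We take their quantum actor-critic theorem (their Theorem 6.2) as the main result of that paper. It gives the query complexity of Compatible Quantum RKHS Actor-Critic (CQRAC).

Their proof writes the gradient as the mean of a random vector, bounds the trace of its covariance, and invokes the QEstimator algorithm of Cornelissen et al. (2022). The last step contains nearly all of the difficulty. The later estimator of Tang (2025) could be substituted, but it also has a long analysis. A simpler proof of the theorem therefore needs a simpler estimator.

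### 1.1 Using a counter for mean estimation

Following Jordan (2005), all coordinates of $\mathbb E[X]$ can be read off with a Fourier transform, once a phase proportional to $\langle u,\mathbb E[X]\rangle$ has been applied to a superposition of directions $u$. The Grover iteration of Kothari and O'Donnell (2023) produces a phase related to this mean. However, its phase per iteration also depends on the spread of $\langle u,X\rangle$, and this spoils linearity in $u$.

We add a counter which advances only on the component of the state that lies along the oracle's output. The phase gained *per counter position* is then exactly $2\arctan\langle u,\mathbb E[X]\rangle$, whatever the distribution of $X$. Subtracting an ordinary sample average beforehand makes the arctangent linear enough.

### 1.2 Overview of the contributions

- Section 4 analyses the iteration with a counter by one telescoping sum (Lemma 4.1).
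- Section 5.1 deduces a multivariate mean estimator (Theorem 5.1).
- Section 5.2 proves both parts of the quantum actor-critic theorem (Theorem 5.2). Sampling the time step directly shortens the construction of the occupancy oracle and closes a gap in the original variance calculation.
- Section 5.3 applies the same estimator to the other gradients considered by Bossens et al.

The original statement names QEstimator and a particular sampling circuit, and we replace both. We keep the hypotheses, the environment oracles, the accuracy and the confidence, and we obtain the same bounds on the number of interactions with fewer logarithms. Table 1 compares the proofs.

**Table 1.** Ingredients and cost of $\ell_\infty$ mean estimation when the covariance has trace at most $\sigma^2$. Here $n=\lceil\sigma/\epsilon\rceil$ and $L=\log(2d/\delta)$. Every method also uses classical samples, a Fourier readout and medians.

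| Estimator | Further ingredients | Queries |
|---|---|---|
| Cornelissen et al. (2022) | Quantile estimation, truncation into shells, tail bounds, linear amplitude amplification, amplitude-to-phase conversion | $nL$ times polylogarithmic factors |
| Tang (2025), "simple" | Spectral analysis of a Grover operator, iterative refinement | $O(d^{1/4}nL)$ |
| Tang (2025), "meticulous" | The same, with a multistage univariate estimator run coherently | $O(nL)$ |
| This paper | Lemma 4.1 | $O(nL)$ |

## 2 Preliminaries

### 2.1 Markov decision processes and the actor-critic gradient

Consider a Markov decision process with finite state and action spaces, initial distribution $d_0$, horizon $T$, discount factor $\gamma\in(0,1)$, and rewards bounded in absolute value by $r_{\max}$. The policy $\pi$ is differentiable in $\theta\in\mathbb R^d$. Write $\mathbb P_t(s,a)$ for the probability of the pair $(s,a)$ at time $t$. The occupancy measure, its total mass, and its normalisation are

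$$
\nu(s,a)=\sum_{t=0}^{T-1}\gamma^t\,\mathbb P_t(s,a),\qquad H=\frac{1-\gamma^T}{1-\gamma},\qquad \rho=\nu/H .
$$

For a critic $\hat Q$ and a baseline $b$, put

$$
Y(s,a)=\hat Q(s,a)-b(s),\qquad Z(s,a)=\nabla_\theta\log\pi(a|s).
$$

The quantity to be estimated is the actor-critic gradient

$$
g=\sum_{s,a}\nu(s,a)\,Y(s,a)Z(s,a)=\mathbb E_\rho[HYZ]. \tag{1}
$$

This is the vector that Bossens et al. estimate and denote by $\nabla_\theta V(d_0)$ in their theorem. Its agreement with the derivative of the true value depends on the quality of the critic, which is a separate question.

For $p\ge1$, let $\xi(p)=\max\{0,1/2-1/p\}$, so that $\|x\|_2\le d^{\xi(p)}\|x\|_p$ on $\mathbb R^d$.

### 2.2 The quantum-classical setup

The agent has unitary oracles which prepare the initial state, the policy's action and the next state, with amplitudes equal to the square roots of their probabilities. A further oracle computes rewards. Composing $O(T)$ calls prepares $\sum_\tau\sqrt{P(\tau)}\,|\tau\rangle$ over $T$-step trajectories $\tau$. We call a block of $O(T)$ calls an *episode*.

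As for QEstimator, inverse calls are allowed. Operations which do not involve the oracles are not counted. These include reversible evaluation of the known functions $Y$ and $Z$.

**Definition 2.1. Binary oracle.** A binary oracle for a random vector $X$ on a finite probability space is a unitary $U$ with

$$
U|0\rangle=\psi=\sum_\omega\sqrt{P(\omega)}\,|\omega\rangle|X(\omega)\rangle ,
$$

where $|\omega\rangle$ may include workspace. A query is one use of $U$ or $U^\dagger$.

We identify a real function $y$ of the last register with the diagonal operator that multiplies by it, and also with the random variable $y(X)$. Thus $\langle\psi,y\psi\rangle=\mathbb E[y]$ and $\|y\psi\|^2=\mathbb E[y^2]$.

## 3 Background

The proof draws on three lines of work, although it assumes no result from them.

**Fourier readout.** Recovering a vector from a linear phase is due to Jordan (2005), with further analysis by Gilyén et al. (2019). Cornelissen et al. (2022) apply it to directional means, together with classical centring and coordinatewise medians. We keep this outer structure.

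**Grover iterations with complex phases.** Kothari and O'Donnell (2023) alternate a reflection about $\psi$ with the phase that rotates $1+\mathrm iy$ to $1-\mathrm iy$, and obtain an optimal univariate estimator. We use their phase, up to conjugation. Tang (2025) combines their iteration with Fourier readout and is the closest earlier work. The query bound in Theorem 5.1 is already due to Tang; what is new here is the algorithm and its proof.

**Catalysts.** Analysing an algorithm by adding a vector which is returned unchanged, and which is never prepared, is the method of Belovs and Yolcu (2023) and Belovs et al. (2024). Lemma 4.1 is an instance of it. Chen et al. (2026) use the method to implement products of Cayley transforms of a block-encoded Hamiltonian. Our lemma also chains Cayley transforms, but for the mean of a variable of unrestricted range, with a catalyst controlled by its variance. Cornelissen et al. (2026) use the method for mean estimation by way of amplitude amplification. The picture of a long wave packet crossing an interaction region goes back to Farhi et al. (2008).

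## 4 Encoding a mean in a phase

Fix positive integers $N$ and $K$. Adjoin a counter with positions $-K,\dots,N+K-1$ and cyclic shift $S|k\rangle=|k+1\rangle$. With $\Psi$ the projector onto $\psi$, define

$$
W=S\otimes\Psi-I\otimes(I-\Psi).
$$

This unitary advances the counter on $\psi$ and changes the sign of vectors orthogonal to $\psi$. It costs two queries, because $\Psi=U|0\rangle\langle0|U^\dagger$.

Let $D_y$ apply the diagonal unitary $(1+\mathrm iy)/(1-\mathrm iy)$ when $0\le k<N$, and the identity otherwise. It costs no queries. The iteration is $G_y=WD_y$. We show that it carries the first of the following unit vectors approximately to the second, up to a phase:

$$
|\mathrm{in}\rangle=\frac1{\sqrt K}\sum_{k=-K}^{-1}|k\rangle\psi,\qquad
|\mathrm{out}\rangle=\frac1{\sqrt K}\sum_{k=N}^{N+K-1}|k\rangle\psi .
$$

Neither vector depends on $y$.

**Lemma 4.1. Counter lemma.** For every real function $y$ with mean $\bar y=\mathbb E[y]$,

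$$
\big\|G_y^K|\mathrm{in}\rangle-e^{2\mathrm iN\bar y}|\mathrm{out}\rangle\big\|^2\le\frac{8N(1+\operatorname{Var}y)}{K}+2N\bar y^2 .
$$

*Proof.* Put

$$
\lambda=\frac{1+\mathrm i\bar y}{1-\mathrm i\bar y}=e^{2\mathrm i\arctan\bar y},\qquad
\eta=\frac{\mathrm i(y-\bar y)}{1-\mathrm i\bar y}\,\psi .
$$

Then $\eta\perp\psi$ and $\|\eta\|^2\le\operatorname{Var}y$. Moreover,

$$
\psi-\eta=\frac{1-\mathrm iy}{1-\mathrm i\bar y}\,\psi,\qquad
\lambda\psi+\eta=\frac{1+\mathrm iy}{1-\mathrm i\bar y}\,\psi .
$$

Hence, for $0\le k<N$,

$$
|k\rangle(\psi-\eta)\ \xrightarrow{\ D_y\ }\ |k\rangle(\lambda\psi+\eta)\ \xrightarrow{\ W\ }\ \lambda|k+1\rangle\psi-|k\rangle\eta .
$$

Multiply by $\lambda^k$ and sum over $k$. For $w=\sum_{k=0}^{N-1}\lambda^k|k\rangle(\psi-\eta)$, the difference $G_yw-w$ telescopes:

$$
G_yw-w=\lambda^N|N\rangle\psi-|0\rangle\psi,\qquad \|w\|^2\le N(1+\operatorname{Var}y). \tag{2}
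$$

At every other counter position, $G_y|k\rangle\psi=|k+1\rangle\psi$. Together with Eq. 2, this shows that the vectors

$$
\Phi_t=\sum_{k=t-K}^{-1}|k\rangle\psi\;+\;w\;+\;\lambda^N\sum_{k=N}^{N+t-1}|k\rangle\psi
$$

satisfy $G_y\Phi_t=\Phi_{t+1}$ for $0\le t<K$. Since $\Phi_0=\sqrt K|\mathrm{in}\rangle+w$ and $\Phi_K=w+\sqrt K\lambda^N|\mathrm{out}\rangle$,

$$
\big\|G_y^K|\mathrm{in}\rangle-\lambda^N|\mathrm{out}\rangle\big\|^2=\frac{\|w-G_y^Kw\|^2}{K}\le\frac{4N(1+\operatorname{Var}y)}{K}. \tag{3}
$$

Finally, integrating $x^2/(1+x^2)\le|x|/2$ gives $|\arctan\bar y-\bar y|\le\bar y^2/4$. As $|e^{\mathrm i\alpha}-e^{\mathrm i\beta}|^2\le2|\alpha-\beta|$, we have $|\lambda^N-e^{2\mathrm iN\bar y}|^2\le N\bar y^2$. Combine this with Eq. 3, using $\|v+v'\|^2\le2\|v\|^2+2\|v'\|^2$. ∎

## 5 Analytical policy gradient

### 5.1 Quantum multivariate Monte Carlo

Set $N=\lceil66/\epsilon\rceil$ and $K=900N$, and define the grid

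$$
\Gamma=\Big\{\frac{m-(N-1)/2}{N}:m=0,\dots,N-1\Big\}^d .
$$

One round of the estimator consists of the following steps.

1. Measure $K$ independent samples of $X$, and let $X'$ be their average.
2. Prepare $N^{-d/2}\sum_{u\in\Gamma}|u\rangle|\mathrm{in}\rangle$.
3. Controlled on $u$, apply $G_{y_u}^K$, where $y_u(x)=\langle u,x-X'\rangle$.
4. For each $j=1,\dots,d$, apply the inverse Fourier transform over $\mathbb Z_N$ to the index $m$ of $u_j$. Measure an integer $\ell_j\in[-N/2,N/2)$ and output $X'_j+\pi\ell_j/N$.

Only $D_{y_u}$ depends on $u$, so a round uses $3K+1$ queries.

**Theorem 5.1. Multivariate mean estimation.** Let $\epsilon,\sigma>0$ and $\delta\in(0,1)$. Given a binary oracle for $X\in\mathbb R^d$ with $\mathbb E\|X-\mathbb E[X]\|_2^2\le\sigma^2$, one can estimate $\mathbb E[X]$ to $\ell_\infty$ error $\epsilon$, with probability at least $1-\delta$, using

$$
O\big(\lceil\sigma/\epsilon\rceil\log(2d/\delta)\big)
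$$

queries. If also $\mathbb E\|X\|_2^2\le\sigma^2$, the ceiling can be omitted.

*Proof.* Rescale $X$ and $\epsilon$ so that $\sigma=1$. Put $\Delta=\mathbb E[X]-X'$, so that $\mathbb E\|\Delta\|_2^2\le1/K$.

*The state before the readout.* For uniform $u\in\Gamma$, the coordinates are independent and centred, with variance at most $1/12$. Therefore $\mathbb E_u\langle u,x\rangle^2\le\|x\|_2^2/12$ for every $x$. For fixed $X'$, this gives

$$
\bar y_u=\langle u,\Delta\rangle,\qquad \mathbb E_u[\bar y_u^2]\le\frac{\|\Delta\|_2^2}{12},\qquad \mathbb E_u[\operatorname{Var}y_u]\le\frac1{12}.
$$

Compare the state after step 3 with the ideal state

$$
N^{-d/2}\sum_{u\in\Gamma}e^{2\mathrm iN\langle u,\Delta\rangle}|u\rangle|\mathrm{out}\rangle . \tag{4}
$$

Their squared distance is the average over $u$ of the left-hand side in Lemma 4.1. Its expectation over $X'$ is thus at most

$$
\frac{8N}{K}\cdot\frac{13}{12}+\frac{2N}{12K}<\frac{9N}{K}=\frac1{100}.
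$$

The distance between two unit vectors bounds the difference in probability of any measurement event. Replacing the true state by Eq. 4 therefore changes the probability of any event by at most $1/10$.

*The readout.* Up to a global phase, Eq. 4 is a product state whose $j$th factor is $N^{-1/2}\sum_me^{2\mathrm im\Delta_j}|m\rangle$. By Markov's inequality, $|\Delta_j|\le1/2$ except with probability $4/K<1/20$. In that case, for every outcome $\ell$, the number $x=\Delta_j-\pi\ell/N$ satisfies $|x|\le2\pi/3$, and hence $|\sin x|\ge|x|/\pi$. For $x\ne0$, the outcome $\ell$ has probability

$$
\Big|\frac1N\sum_{m=0}^{N-1}e^{2\mathrm imx}\Big|^2\le\frac1{N^2\sin^2x}\le\frac1{(\ell-N\Delta_j/\pi)^2}.
$$

The outcomes with $|\ell-N\Delta_j/\pi|>21$ therefore have total probability at most $2\sum_{r\ge21}r^{-2}\le1/10$. Every other outcome estimates $\mathbb E[X_j]$ within $21\pi/N\le\epsilon$. In the true algorithm, each coordinate thus fails with probability at most $1/10+1/20+1/10=1/4$.

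*Repetition.* Take coordinatewise medians over $M$ independent rounds, where $M$ is the least odd integer with $M\ge8\ln(d/\delta)$. By Hoeffding's inequality, each median fails with probability at most $e^{-M/8}\le\delta/d$. A union bound proves the first claim.

For the second claim, the ceiling matters only if $\sigma\le\epsilon$. Then $\|\mathbb E[X]\|_\infty\le\epsilon$, and we output $0$ without any queries. ∎

### 5.2 Compatible Quantum RKHS Actor-Critic

We first need a binary oracle for Eq. 1.

**Lemma 5.1. Occupancy oracle.** For any known function $X(s,a)$, one episode implements a binary oracle for $X$ under $\rho$.

*Proof.* Prepare $\sum_{t<T}\sqrt{\gamma^t/H}\,|t\rangle$ alongside $\sum_\tau\sqrt{P(\tau)}\,|\tau\rangle$, and compute $X(s_t,a_t)$ into a fresh register. The pair $(s_t,a_t)$ has law $\sum_t\gamma^t\mathbb P_t/H=\rho$. ∎

The circuit of Bossens et al. instead stops with probability $1-\gamma$ at each time step, and returns a default pair $z_0=(\mathbf0,\mathbf0)$ if it never stops. Their variance hypotheses refer to its output distribution,

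$$
\tilde\nu'=(1-q)\rho+q\,\delta_{z_0},\qquad q=\gamma^T, \tag{5}
$$

where $\delta_{z_0}$ is the point mass at $z_0$. We keep those hypotheses, writing $\mathbb E'$, $\operatorname{Var}'$ and $\operatorname{Cov}'$ for moments under $\tilde\nu'$.

**Theorem 5.2. Quantum actor-critic theorem.** Let $\epsilon>0$, $\delta\in(0,1)$ and $p\ge1$. In each case below, $n$ episodes suffice to produce $\bar X$ with $\|\bar X-g\|_\infty\le\epsilon$ with probability at least $1-\delta$.

**a)** If $|Y(s,a)|\le\Delta_Q$ and $\|Z(s,a)\|_p\le B_p$ for all $(s,a)$, then

$$
n=O\left(\frac{d^{\xi(p)}\Delta_QB_p}{(1-\gamma)\epsilon}\,\log\frac{2d}\delta\right).
$$

**b)** Let $b(s)=\sum_a\pi(a|s)\hat Q(s,a)$ and $\operatorname{Var}'Y\le\sigma_Q^2$. Suppose that for a constant $c>0$ and all $j=1,\dots,d$,

$$
(\mathbb E'Z_j)^2\le\operatorname{Var}'Z_j\le\sigma_\partial(j)^2,\qquad
\operatorname{Cov}'(Y^2,Z_j^2)\le c\,\operatorname{Var}'Y\,\operatorname{Var}'Z_j .
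$$

Then, with $\sigma_{\nabla_p}=\|\sigma_\partial\|_p$,

$$
n=O\left(\frac{\sqrt{c+2}\;d^{\xi(p)}\sigma_Q\sigma_{\nabla_p}}{(1-\gamma)\epsilon}\,\log\frac{2d}\delta\right).
$$

*Proof.* Let $X=HYZ$, whose mean under $\rho$ is $g$. By Lemma 5.1 and Theorem 5.1, it is enough to bound $\mathbb E_\rho\|X\|_2^2$.

**a)** Since $H\le1/(1-\gamma)$, we have $\|X\|_2\le d^{\xi(p)}\Delta_QB_p/(1-\gamma)$ everywhere.

**b)** Under $\rho$, the action given $s$ has law $\pi(\cdot|s)$, so the choice of baseline gives $\mathbb E_\rho Y=0$. By Eq. 5,

$$
(\mathbb E'Y)^2=q^2Y(z_0)^2\le q\,\mathbb E'[Y^2],
$$

and therefore $(1-q)\,\mathbb E'[Y^2]\le\operatorname{Var}'Y\le\sigma_Q^2$. The hypotheses also give $\mathbb E'[Z_j^2]\le2\sigma_\partial(j)^2$. Using $(1-q)\rho\le\tilde\nu'$,

$$
\begin{aligned}
(1-q)^2\,\mathbb E_\rho[Y^2Z_j^2]&\le(1-q)\,\mathbb E'[Y^2Z_j^2]\\
&=(1-q)\operatorname{Cov}'(Y^2,Z_j^2)+(1-q)\,\mathbb E'[Y^2]\,\mathbb E'[Z_j^2]\\
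&\le(c+2)\,\sigma_Q^2\,\sigma_\partial(j)^2 .
\end{aligned}
$$

Sum over $j$ and use $H=(1-q)/(1-\gamma)$ to obtain

$$
\mathbb E_\rho\|X\|_2^2\le\frac{(c+2)\,\sigma_Q^2\|\sigma_\partial\|_2^2}{(1-\gamma)^2}\le\frac{(c+2)\,d^{2\xi(p)}\sigma_Q^2\sigma_{\nabla_p}^2}{(1-\gamma)^2}.\qquad∎
$$

### 5.3 Deterministic actor-critic, natural actor-critic and REINFORCE

Other gradients need only a different second-moment bound.

**Corollary 5.1. Further query complexities.** Each vector below can be estimated to $\ell_\infty$ error $\epsilon$, with probability at least $1-\delta$, in $O((\sigma/\epsilon)\log(2d/\delta))$ episodes.

**a)** The deterministic gradient $\sum_s\nu(s)\,\kappa(s,:)\otimes\nabla_a\hat Q(s,a)|_{a=\mu(s)}$. Here $\nu(s)$ is the state marginal, $\mu$ is the deterministic policy, and $\kappa(s,:)$ lists the kernel values at its centres. If the two factors have $p$-norms at most $\kappa_p^{\max}$ and $C_p$, take $\sigma=d^{\xi(p)}\kappa_p^{\max}C_p/(1-\gamma)$.

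**b)** The critic's descent direction $\sum_{s,a}\nu(s,a)(Q(s,a)-\hat Q(s,a))Z(s,a)$. Here $Q(s,a)$ is the mean of the discounted $T$-step return $R$ from $(s,a)$. If $|R-\hat Q|\le E$ and $\|Z\|_p\le B_p$, take $\sigma=d^{\xi(p)}EB_p/(1-\gamma)$.

**c)** The gradient of the expected discounted return. If $\sum_a\pi(a|s)\|Z(s,a)\|_2^2\le F$ for every $s$, take $\sigma=r_{\max}\sqrt{TF}/(1-\gamma)$.

*Proof.* We apply Theorem 5.1 in each case.

**a)** Use Lemma 5.1 and the identity $\|v\otimes v'\|_p=\|v\|_p\|v'\|_p$.

**b)** Append a rollout from $(s_t,a_t)$ to the circuit of Lemma 5.1, and compute $X=H(R-\hat Q)Z$. Then $\|X\|_2\le\sigma$.

**c)** Differentiating $\sum_\tau P(\tau)R(\tau)$ shows that the gradient is the mean of $X=R(\tau)\sum_{t<T}Z(s_t,a_t)$. Each $Z(s_t,a_t)$ has conditional mean $\sum_a\nabla_\theta\pi(a|s_t)=0$ given the history up to $s_t$. Cross terms therefore vanish, and $\mathbb E\|\sum_tZ(s_t,a_t)\|_2^2\le TF$. Finally, $|R(\tau)|\le r_{\max}/(1-\gamma)$. ∎

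Parts a) and b) give the bounds of Theorems 6.3a and 6.4 of Bossens et al. Part c) uses the standard variance calculation for REINFORCE. With $F\le B_1^2=O(1)$, it gives the bound of their Theorem 6.1, with $\sqrt T$ in place of $T$.

## 6 Discussion

### 6.1 The default state-action pair

The original proof of part b) uses $\mathbb E'Y=0$ to deduce $\operatorname{Var}'(YZ_j)=O(\sigma_Q^2\sigma_\partial(j)^2)$. Under Eq. 5, however, $\mathbb E'Y=qY(z_0)$, and the deduction can fail when $q$ is close to one.

For example, take states and actions in $\{0,1\}$, with the process always in state $1$. Let $\pi(1|1)=(1+\theta)/2$, let $\pi(\cdot|0)$ be uniform, and let $\hat Q(s,a)=1-2a$. At $\theta=0$ we have $Y^2\equiv1$ and $\mathbb E'Z=0$. The hypotheses therefore hold with $\sigma_Q^2=1-q^2$, $\sigma_\partial^2=1-q$ and any $c>0$. Yet $\operatorname{Var}'(YZ)=q(1-q)$, and its ratio to $\sigma_Q^2\sigma_\partial^2$ is the unbounded quantity $q/(1-q^2)$.

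Sampling from $\rho$ supplies the missing factor $1-q$. This is why Theorem 5.2b holds uniformly in $T$ and $\gamma$.

### 6.2 Resources and limitations

Besides scratch space for arithmetic, the estimator stores one copy of the oracle's register, a counter of $O(\log N)$ qubits, and a grid of $O(d\log N)$ qubits. The numerical constants were chosen for ease of checking and are large.

The estimator takes $\sigma$ as an input. In Theorem 5.2 it is computed from the bounds in the hypotheses, which are also needed to set the query budget of QEstimator. The estimators of Cornelissen et al. (2022) and Tang (2025) additionally adapt to an unknown covariance. The theorem does not need this property, and we do not claim it.

## 7 Conclusion

Both parts of the quantum actor-critic theorem follow from a second-moment bound and an elementary mean estimator. The estimator subtracts a sample average, runs a Grover iteration with a counter, and measures in the Fourier basis. Its analysis consists of the identity in Eq. 2, a geometric sum, and the inequalities of Markov and Hoeffding.

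## References

Belovs, A., Jeffery, S., and Yolcu, D. (2024). Taming quantum time complexity. *Quantum*, 8. arXiv:2311.15873.

Belovs, A. and Yolcu, D. (2023). One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003.

Bossens, D. M., Bharti, K., and Thompson, J. (2024). Quantum policy gradient in reproducing kernel Hilbert space. arXiv:2411.06650.

Chen, B., Gao, M., Wang, X., and Zhou, S. (2026). Time-dependent Hamiltonian simulation with optimal query complexity. arXiv:2608.06094.

Cornelissen, A., Apers, S., and Gribling, S. (2026). Improved quantum volume estimation with transducers and amortized quantum walks. arXiv:2609.40217.

Cornelissen, A., Hamoudi, Y., and Jerbi, S. (2022). Near-optimal quantum algorithms for multivariate mean estimation. In *STOC 2022*, pages 33–43. arXiv:2111.09787.

Farhi, E., Goldstone, J., and Gutmann, S. (2008). A quantum algorithm for the Hamiltonian NAND tree. *Theory of Computing*, 4:169–190.

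Gilyén, A., Arunachalam, S., and Wiebe, N. (2019). Optimizing quantum optimization algorithms via faster quantum gradient computation. In *SODA 2019*, pages 1425–1444.

Jerbi, S., Cornelissen, A., Ozols, M., and Dunjko, V. (2023). Quantum policy gradient algorithms. In *TQC 2023*. arXiv:2212.09328.

Jordan, S. P. (2005). Fast quantum algorithm for numerical gradient estimation. *Physical Review Letters*, 95:050501.

Kothari, R. and O'Donnell, R. (2023). Mean estimation when you have the source code; or, quantum Monte Carlo methods. In *SODA 2023*. arXiv:2208.07544.

Tang, L. (2025). More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940.
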